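\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\D{\mathcal{D}}
\def\C{\mathcal{C}}
\def\A{\mathbf{A}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\a{\alpha}
\def\HF{\mathrm{HF}}
\def\tp{\operatorname{tp}}
\def\res{{\upharpoonright}}

\title{Peirce's reduction thesis without the axiom of choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
On an infinite domain, all relations have primitive positive decompositions into binary relations (Peirce), and all functions are compositions of 2-input functions (Sierpi\'nski). Both proofs use a principle equivalent to the axiom of choice, and we ask what remains true without it. Assuming ZF is consistent, we construct for each $r=2,3,\dots,\infty$ a model of ZF where choice fails and where, for $n\geq3$, some infinite domain carries an irreducible $n$-ary relation exactly when $n\leq r$. For $r=2$ this is the basic Cohen model. Binary reducibility on all infinite domains lies strictly between the axiom of choice and choice for well-orderable families of pairs. With one quantifier it is equivalent to the axiom of choice, but with two it holds in Solovay's model, built from an inaccessible cardinal, where all sets of reals are measurable. In contrast, the Cohen and Solovay models both contain infinite domains with irreducible $n$-input functions for all $n\geq2$. Thus, in ZF, Peirce's theorem does not imply Sierpi\'nski's.

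\bigskip

\textbf{Keywords}: primitive positive formula, irreducible relation, hypostatic abstraction, Peirce's reduction thesis, composition of functions, weak choice principle, Cohen model, Solovay model

\medskip

\textbf{MSC}: 03E25, 03E35, 08A02, 08A40
\end{abstract}

\section*{Introduction}

Peirce reduced relations of high arity to binary ones by treating their tuples as individuals. If $t$ stands for a tuple of $R$, and $R_i(t,x)$ says that $x$ is its $i$-th member, then
\begin{equation}\label{Hyp}
R(x_1,\dots,x_n)=\exists t\,\big[R_1(t,x_1)\land\dots\land R_n(t,x_n)\big].
\end{equation}
He called this device hypostatic abstraction. L\"owenheim \cite{Low} obtained binary reductions by iterated pairing, and Sierpi\'nski \cite{Sier} used pairing to compose all functions on an infinite set from 2-input ones. To stay within the original domain $\D$, these constructions must code tuples by elements of $\D$, see \cite{Herz}. The coding comes from $|\D|^2=|\D|$, and Tarski showed that this equality for all infinite $\D$ is equivalent to the axiom of choice (AC) \cite[ch.\,11]{Jech}.

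Koshkin \cite{Kosh26} recently compared the two results, under the names of relational and functional reduction theses (RRT and FRT), prompted by Peirce's remark that they are ``one and the same". He points out their reliance on Tarski's equality, and gives a derivation of relational from functional reductions, which uses a well-order of the domain. But his paper also shows that coding of tuples is not the only way to reduce. On a finite domain with at least three elements there is no room for it, and yet both theses hold, with longer formulas.

This suggests a question. Do the reduction theses on infinite domains need choice, or is it only their proofs that do? And if irreducible relations of higher arity can exist without choice, where can their arities stop? Here RRT and FRT will always mean reducibility to binary relations and to 2-input functions, respectively, on \emph{all} infinite domains, by finite formulas of any length.

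We show that the arities can stop anywhere. If ZF is consistent then, for each $r=2,3,\dots,\infty$, it has a model $M_r$ where AC fails and where, for $n\geq3$, irreducible $n$-ary relations on infinite domains exist exactly when $n\leq r$ (Theorem \ref{Main}). Producing irreducible relations is the easier half. The main work is to reduce \emph{every} relation on \emph{every} infinite set of the model to arity $r$, including sets that cannot code their own pairs. The model $M_2$ is the basic Cohen model, so RRT does not even imply countable choice. In the other direction, it does imply choice for well-orderable families of pairs (Theorem \ref{Socks}).

The length of the formulas matters. Reducibility with one quantifier, as in \eqref{Hyp}, is equivalent to AC (Theorem \ref{One}), while two quantifiers suffice in Solovay's model, where all sets of reals are measurable (Theorem \ref{Two}). Functions behave differently. In both the Cohen and the Solovay model, a single infinite domain carries irreducible $n$-input functions for all $n\geq2$ (Theorems \ref{Ded} and \ref{Orb}). So the two theses are not equivalent in ZF. As usual, Solovay's model requires an inaccessible cardinal.

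We know of no earlier study of either thesis as a choice principle. The closest work is that of Hamkins and Palumbo \cite{HP} on the principle that every set carries a rigid binary relation. They show that it is unprovable in ZF, but holds in the Cohen model because all sets there inject into products of the reals with ordinals. We start from the same structure theory, due to Halpern and L\'evy \cite{HL}, \cite[ch.\,5]{Jech}. However, such injections exist in all our $M_r$, so they alone cannot give RRT. Primitive positive definability also meets choice in the study of compactness principles for constraint satisfaction problems, e.g.\ \cite{LSSTZ}, but there the question is solvability of infinite systems of constraints rather than decomposition.

Section \ref{Prelim} fixes the terminology and shows how to eliminate finite disjunctions. Section \ref{Choice} extracts choice from reductions. In Section \ref{Models} we build the models $M_r$ and their irreducible relations, and in Section \ref{Tags} we prove the matching reducibility. Section \ref{Sol} treats Solovay's model, and Section \ref{Fun} treats functions. We close with a summary and some open problems.

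\section{Preliminaries}\label{Prelim}

We work in ZF, and {\bf infinite} means not finite. An infinite set is {\bf Dedekind finite} if it has no countably infinite subset. All relations and functions have finite arity. Relations are identified with their predicates, and $\HF$ denotes the countable set of hereditarily finite sets. A {\bf primitive positive formula (ppf)} is built from atomic formulas by conjunction and existential quantification. Our terminology follows \cite{Kosh26}.

\begin{definition}
A relation on $\D$ is a {\bf composition} of given relations on $\D$ if it is defined from them by a ppf with variables ranging over $\D$. For $r\geq2$, we write $\C_r(\D)$ for the set of compositions of relations of arity at most $r$. An $n$-ary relation, $n\geq3$, is {\bf irreducible} if it is not in $\C_{n-1}(\D)$. A function $\D^n\to\D$, $n\geq2$, is {\bf irreducible} if it is not given by a term in functions on $\D$ with fewer inputs.
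\end{definition}

Thus, RRT says that $\C_2(\D)$ contains all relations on $\D$ whenever $\D$ is infinite. One link between the theses needs no choice. Every relation can be written as $f(x_1,\dots,x_n)=c$ for a two-valued function $f$. If $f$ is a term in 2-input functions then the relation is composed from their graphs and $\{c\}$. Hence FRT implies that $\C_3(\D)$ contains all relations.

We will need to convert finite disjunctions into existential quantifications. Such conversions underlie the reductions on finite domains in \cite{BKKR} and \cite[Section 5]{Kosh26}. The following version works on any domain with three or more elements.

\begin{lemma}\label{Union}
If $\D$ has at least three elements and $r\geq2$ then $\C_r(\D)$ is closed under finite disjunctions.
\end{lemma}
\begin{proof}
Fix distinct $c,d_1,d_2\in\D$, and let $\rho_j:\D\to\D$ send $c$ to $d_j$ and fix everything else. The formula
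$$
\exists t\,\Big[\big(t=c\lor t=\rho_j(x)\big)\land\big(t=c\lor t=\rho_j(y)\big)\land\big(u\neq c\lor t\neq c\big)\Big]
$$
is a ppf in three binary relations. It holds exactly when $u\neq c$ or $\rho_j(x)=\rho_j(y)$. Since $\rho_1$ and $\rho_2$ jointly separate points, the conjunction over $j=1,2$ defines the switch $S(u,x,y):=[u=c\to x=y]$. For non-empty $n$-ary $P,Q$, and $n$-tuples of variables $x,y,z$, the relation $P(x)\lor Q(x)$ is then defined by
$$
\exists u\,\exists v\,\exists y\,\exists z\,\Big[(u=c\lor v=c)\land P(y)\land Q(z)\land\bigwedge_{i=1}^n\big(S(u,x_i,y_i)\land S(v,x_i,z_i)\big)\Big].
$$
Empty disjuncts can be dropped, and different lists of variables can be equalized by adding dummy ones.
\end{proof}

\section{Choice from reductions}\label{Choice}

In this section we show that reductions produce choice functions. For short reductions this is an adaptation of Tarski's argument. The test relation is
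$$
E(x,y,z,w):=[x=y\leftrightarrow z=w].
$$

\begin{theorem}[{\bf One quantifier}]\label{One}
For an infinite $\D$ the following are equivalent:

\textup{(a)} $\D$ maps onto $\D^2$;

\textup{(b)} every relation on $\D$ has the form \eqref{Hyp};

\textup{(c)} $E$ is defined from binary relations by a ppf with one quantifier.

\noindent These conditions hold for all infinite $\D$ if and only if \textup{AC} holds.
\end{theorem}
\begin{proof}
Given (a), there is a surjection $\sigma:\D\to\D^n$, and \eqref{Hyp} holds with $R_i(t,x):=[\sigma(t)\in R\land\sigma(t)_i=x]$. Clearly, (b) implies (c).

Assume (c), with bound variable $t$. All projections of $E$ to two arguments are universal, so the atoms without $t$ are identically true. For each value of $t$ the remaining atoms define a product of four subsets of $\D$, and $E$ is the union of these products. Changing any one entry of $(a,a,b,b)$ takes it out of $E$, so a product that contains this tuple contains nothing else. Send $t$ to $(a,b)$ when its product is $\{(a,a,b,b)\}$, and to a fixed pair otherwise. This maps $\D$ onto $\D^2$.

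AC implies (a). Conversely, given $X\neq\emptyset$, take an infinite ordinal $\kappa$ onto which $X$ does not map, and let $\D$ be the disjoint union of $X$ and $\kappa$. By (a), $\D$ maps onto $X\times\kappa$. The image of $X$ is disjoint from some $X\times\{\a\}$, which is therefore covered by the image of $\kappa$. Hence $X$ is well-orderable.
\end{proof}

When the length of the ppf is unrestricted, we use instead that a permutation preserving some relations preserves all their compositions. This is enough to choose from Russell's pairs of socks.

\begin{theorem}\label{Socks}
Suppose that every ternary relation on every infinite domain is a composition of binary ones. Then every well-orderable family of two-element sets has a choice function.
\end{theorem}
\begin{proof}
Let $(P_i)_{i\in I}$ be the family. We may assume that $I$ is an infinite ordinal and the $P_i$ are disjoint. Let $\D$ be the vector space over $\mathbb{F}_2$ generated by the members of all $P_i$ and one more element $z$, subject to $p+p'+z=0$ for $P_i=\{p,p'\}$. A non-empty sum of distinct relators involves members of some $P_i$, so $z\neq0$ in $\D$. The quotient $V:=\D/\{0,z\}$ has a basis indexed by $I$, and we fix a well-order of $V$. The fibers $\D_v$, $v\in V$, of the quotient map $x\mapsto\overline{x}$ have two elements, and the $P_i$ are the fibers over the basis. We will choose a point in every fiber.

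Let $x+y=w$ be composed from binary relations $B_1,\dots,B_m$. For $u\neq v$, let $G_{uv}$ be the group of permutations of $\D_u\cup\D_v$ that preserve each of the two fibers and the restrictions of all $B_j$. There are four ways to list $\D_v$ followed by $\D_u$. Call a listing minimal if it makes the truth tables of the restricted $B_j$ lexicographically least. Any two minimal listings differ by an element of $G_{uv}$.

Call $v$ \emph{pinned} if some $G_{uv}$ fixes $\D_v$ pointwise. Then the minimal listings for the least such $u$ single out a point of $\D_v$. Call $u,v$ \emph{linked} if $G_{uv}$ consists of the identity and the simultaneous swap of both fibers. Then the minimal listings single out a bijection between $\D_v$ and $\D_u$.

Let $C$ be a connected component of the graph of links that has no pinned vertices, and let $\chi:V\to\mathbb{F}_2$ be its indicator. If $v\in C$ and $u\neq v$ then $G_{uv}$ moves the points of $\D_v$. So either $u$ is linked to $v$, or $G_{uv}$ contains the swap of $\D_v$ alone. It follows that the permutation $x\mapsto x+\chi(\overline{x})z$ restricts to an element of every $G_{uv}$, and hence preserves all $B_j$. Therefore it preserves addition, which means that $\chi$ is a non-zero linear functional. Any two non-zero linear functionals over $\mathbb{F}_2$ are both equal to $1$ at some vector, so there is at most one such component $C$.

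If it exists, pick one vertex of $C$ and one point of its fiber, and count this vertex as pinned. Now every $v$ is joined to a pinned vertex by a finite path of links. Finite paths are well-ordered, so we can take the least one and transport the distinguished point along it to $\D_v$.
\end{proof}

\section{Cohen reals with edges}\label{Models}

In this section we construct the models by placing a generic hypergraph on a set of Cohen reals. We force over $L$ with the usual conventions for relative consistency proofs, see \cite{JechST}. Lemmas \ref{Cont} and \ref{Supp} extend the continuity and support lemmas of Halpern and L\'evy \cite{HL} to this setting.

Fix $r\in\{2,3,\dots,\infty\}$, and let $J_r$ be the set of finite $j\subseteq\omega$ with $3\leq|j|\leq r$. Conditions are finite partial functions into $\{0,1\}$ on the disjoint union of $\omega\times\omega$ and $J_r$. A coordinate $(i,k)$ {\bf mentions} the index $i$, and a coordinate $j\in J_r$ mentions its members. Identify a generic filter with a total function $G$, and put
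$$
a_i:=G(i,\cdot)\in2^\omega,\qquad A:=\{a_i\mid i\in\omega\},
$$
$$
H:=\big\{\{a_i\mid i\in j\}\ \big|\ j\in J_r,\ G(j)=1\big\}.
$$
The $a_i$ are distinct, and we call the members of $H$ {\bf edges}.

\begin{definition}
$M_r$ is the least inner model of \textup{ZF} that has $\A:=(A,H)$ as an element. A finite $s\subseteq A$ {\bf supports} $x\in M_r$ if $x$ is definable in $M_r$ from $\A$, ordinals and members of $s$.
\end{definition}

For $r=2$ there are no edges, and $M_2=L(A)$ is the basic Cohen model. By the standard theory of relative constructibility and ordinal definability \cite[ch.\,13]{JechST}, every $x\in M_r$ has a support. Moreover, there is a class function $\Phi$, definable in $M_r$ from $\A$, such that $\Phi(\a,s)$ runs over the sets supported by $s$ as $\a$ runs over the ordinals.

Let $b$ be a finite tuple from $A$, possibly with repetitions. Its {\bf type} $\tp(b)\in\HF$ records its length, the pairs of positions with equal entries, and the sets of positions whose entries are distinct and form an edge. Let $b\res\ell$ be the list of the initial segments of length $\ell$ of its entries. We write $b\approx_\ell b'$ if $\tp(b)=\tp(b')$ and $b\res\ell=b'\res\ell$. Juxtaposition of tuples means concatenation.

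\begin{lemma}\label{Cont}
\textup{(a)} Let $S\subseteq A$ be finite. Extend the hypergraph induced on $S$ by finitely many new vertices and by edges of sizes between $3$ and $r$, each containing a new vertex. This extension is realized as an induced subhypergraph of $\A$ over $S$, with any prescribed finite initial segments for the new vertices.

\textup{(b)} Let $M_r\models\varphi(b)$, where $b=(a_{i_1},\dots,a_{i_k})$ and the other parameters of $\varphi$ are $\A$ and ordinals. Then this is forced by a condition $p_0\subseteq G$ that mentions only indices among $i_1,\dots,i_k$.

\textup{(c)} In the situation of \textup{(b)}, there is $\ell$ such that $M_r\models\varphi(b')$ for all $b'\approx_\ell b$.
\end{lemma}
\begin{proof}
Part (a) holds by density, since any condition leaves infinitely many indices unmentioned.

(b) A permutation $\pi\in L$ of the indices acts on conditions and names. It takes the canonical name of $a_i$ to that of $a_{\pi(i)}$, and fixes that of $\A$. Let $p\subseteq G$ force the statement, and let $p_0$ be its restriction to the coordinates that mention only indices in $I:=\{i_1,\dots,i_k\}$. Suppose an extension $q$ of $p_0$ forces the negation. Take $\pi$ that fixes $I$ pointwise and moves the other indices of $p$ away from those of $q$. Then $\pi p$ forces the statement and is compatible with $q$, which is impossible.

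(c) Let $\ell$ exceed all bit positions in $p_0$, and let $b'=(a_{j_1},\dots,a_{j_k})\approx_\ell b$. There is $\pi$ with $\pi(i_1)=j_1,\dots,\pi(i_k)=j_k$. Then $\pi p_0\subseteq G$, and it forces $M_r\models\varphi(b')$.
\end{proof}

In particular, $A$ is Dedekind finite in $M_r$, so AC fails. Indeed, an injection $f:\omega\to A$ supported by $s$ has a value $f(k)\notin s$, and by (c) and (a) the formula $f(k)=x$ would have a second solution.

\begin{lemma}\label{Supp}
Every $x\in M_r$ has a least support.
\end{lemma}
\begin{proof}
It suffices to show that if $s$ and $t$ support $x$ then so does $s\cap t$. Let $c,u,v$ list $s\cap t$, $s\setminus t$ and $t\setminus s$, and write $x=\Phi(\a,cu)=\Phi(\beta,cv)$, where tuples stand for their sets of entries. By Lemma \ref{Cont}(c), for some $\ell$ we have $\Phi(\a,cu')=\Phi(\beta,cv')$ whenever $cu'v'\approx_\ell cuv$.

Call $u'$ a copy if $cu'\approx_\ell cu$. If copies $u',u''$ have no common entries then Lemma \ref{Cont}(a) gives $v'$ with
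$$
cu'v'\approx_\ell cuv\approx_\ell cu''v',
$$
because the two sets of requirements overlap only on $cv'$, where they agree. Hence $\Phi(\a,cu')=\Phi(\a,cu'')$. For any two copies there is a third one disjoint from both, so $\Phi(\a,cu')=x$ for all copies $u'$. This defines $x$ from $\A$, $\a$, $c$ and the hereditarily finite data $\ell$, $\tp(cu)$, $(cu)\res\ell$.
\end{proof}

Fix a finite $e\subseteq A$. Let $s(x)$ list, in increasing lexicographic order, the members of the least support of $x$ that lie outside $e$, and let $o(x)$ be the least $\a$ with $x=\Phi(\a,e\cup s(x))$. The coding
\begin{equation}\label{Code}
x\mapsto\big(o(x),s(x)\big)
\end{equation}
is injective and definable in $M_r$ from $\A$ and $e$. It shows that every set in $M_r$ is linearly orderable.

The irreducible relations come from the edges. Let $H_n(x_1,\dots,x_n)$ say that the $x_i$ are distinct and form an edge.

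\begin{theorem}\label{Irr}
Let $n$ be finite and $3\leq n\leq r$. In $M_r$, the relation $H_n$ on $A$ is irreducible. It is not even first-order definable from relations on $A$ of arity less than $n$.
\end{theorem}
\begin{proof}
Suppose it is definable from $Q_1,\dots,Q_m\in M_r$ of lower arity, all supported by $\{a_i\mid i\in I\}$. Let $G_0$ be the restriction of $G$ to all coordinates except the $n$-element subsets of $\omega\setminus I$. By Lemma \ref{Cont}(b), $Q_j(a_{i_1},\dots,a_{i_k})$ holds if and only if it is forced by a finite part of $G$ that mentions only indices in $I\cup\{i_1,\dots,i_k\}$. Since $k<n$, any such condition is a part of $G_0$. The forcing relation for a fixed formula is definable in $L$, so $L[G_0]$ contains all $Q_j$, as well as the sequence $(a_i)$. First-order truth in $(A,Q_1,\dots,Q_m)$ is absolute, so it contains $H_n$, and hence $G$. But the rest of $G$ is Cohen generic over $L[G_0]$, a contradiction.
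\end{proof}

\section{Hiding numbers in supports}\label{Tags}

We now show that, for finite $r$, all relations on infinite domains in $M_r$ reduce to arity $r$. Throughout this section we work in $M_r$. Fix an infinite $\D$, a relation $R\subseteq\D^n$, and a common support $e$, listed as a tuple. Replacing $\D$ and $R$ by their images under \eqref{Code}, which are still supported by $e$, we assume that elements of $\D$ are pairs $x=(o(x),s(x))$ of an ordinal and an increasing tuple from $A\setminus e$.

By continuity, membership in $R$ is decided by the ordinals, by finitely many bits of the supports, and by their joint type. The first two can be handled as in hypostatic abstraction. The obstacle is the joint type, which takes infinitely many values when the supports have unbounded size.

\begin{example}
Let $r=2$, let $U_k$ consist of the members of $A$ that begin with $0^k1$, and consider the domain of all $k$-element subsets of $U_k$, $k\geq1$. The relation $|x\cap y|=|z|$ is the disjunction over all $m$ of $[|x\cap y|=m]\land[|z|=m]$. The disjunction is infinite, so Lemma \ref{Union} does not apply. If we make $m$ a variable, the first conjunct becomes ternary. We would like to store $m$ inside $x$, but all members of $x$ are already in use.
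\end{example}

The solution is to give up one member of the support, and to replace it by a nearby real whose later bits spell out $m$. What is lost can be recovered by repeating this with other members. First, we check that the replacement can be made within any $\D$, and that $m$ can be read back.

\begin{lemma}[{\bf Tags}]\label{Tag}
For each $i\geq1$ there is a function $\tau_i:\D\to\HF$ with the following property. If $x\in\D$, $|s(x)|\geq i$ and $m\in\HF$ then there is $y\in\D$ such that $\tau_i(y)=m$, and $s(y)$ is obtained from $s(x)$ by replacing its $i$-th entry.
\end{lemma}
\begin{proof}
Call $\ell$ safe for $x=(\a,s)\in\D$ if $(\a,s')\in\D$ whenever $es'\approx_\ell es$. Safe numbers exist by Lemma \ref{Cont}(c), and we let $\ell(x)$ be the least one. Suppose $y=(\a,s')$ and $es'\approx_{\ell(x)}es$. Then $y\in\D$, and $es'\approx_k es$ for all $k\leq\ell(x)$. So each such $k$ is safe for $y$ exactly when it is safe for $x$, and $\ell(y)=\ell(x)$.

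Enumerate $\HF$ as $m_0,m_1,\dots$. Put $\tau_i(y):=m_k$ if $s(y)$ has an $i$-th entry whose first $\ell(y)$ bits are followed by $0^k1$, and $\tau_i(y):=m_0$ if there is no such $k$. Given $x=(\a,s)$ and $k$, use Lemma \ref{Cont}(a) to replace the $i$-th entry of $s$ by a new real that forms the same edges with the other entries of $es$, and begins with the same $\ell(x)$ bits followed by $0^k1$. The resulting $y=(\a,s')$ is in $\D$ and has $\ell(y)=\ell(x)$, so $\tau_i(y)=m_k$.
\end{proof}

Next, we introduce auxiliary variables ranging over the infinite well-orderable set $K:=\HF\cup\{o(x)\mid x\in\D\}$. There is a surjection $\nu:\D\to K$. Indeed, if $o$ takes infinitely many values then its range is equinumerous with $K$. Otherwise $K$ is countable and some $s(x)$ is non-empty, so $\tau_1$ maps $\D$ onto $\HF$.

Consider relations whose arguments each range over either $\D$ or $K$. Call such a relation {\bf good} if substituting $\nu(t)$ for each $K$-argument, with a separate new variable $t$ for each, turns it into a member of $\C_r(\D)$. All relations of arity at most $r$ are good. Good relations are closed under conjunction, identification of variables and existential quantification of both sorts, and also under finite disjunction by Lemma \ref{Union}. Finally, all relations with only $K$-arguments are good, because $K$ satisfies the conditions of Theorem \ref{One}.

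For tuples $s_1,\dots,s_k$ from $A$, define their joint type by
$$
T(s_1,\dots,s_k):=\big(|s_1|,\dots,|s_k|,\ \tp(es_1\dots s_k)\big)\in\HF.
$$

\begin{lemma}\label{Type}
For every $k\geq1$ the relation $T(s(x_1),\dots,s(x_k))=m$, with arguments $x_1,\dots,x_k\in\D$ and $m\in K$, is good.
\end{lemma}
\begin{proof}
First let $k=r$. Call $x$ long if $|s(x)|\geq r+1$. It suffices to show that the relation is good when restricted to each of the $r+1$ cases: no $x_j$ is long, $x_1$ is long, \dots, $x_r$ is long.

If no $x_j$ is long then $T$ takes finitely many values. The restricted relation is the disjunction, over these values $m'$, of the conjunction of $m=m'$ with an $r$-ary relation on $x_1,\dots,x_r$. So it is good.

Now let $x_1$ be long, the other cases being analogous. For $1\leq i\leq r+1$, let $\partial_i$ delete the $i$-th entry of a tuple, and consider
\begin{equation}\label{Part}
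T\big(\partial_is(x_1),s(x_2),\dots,s(x_r)\big)=m_i.
\end{equation}
An equality or an edge involves at most $r$ positions, so at least one of the $r+1$ deletions leaves those positions intact. Therefore, $T(s(x_1),\dots,s(x_r))=h(m_1,\dots,m_{r+1})$ for a fixed function $h:K^{r+1}\to K$. The graph of $h$ is good, so it remains to show that \eqref{Part}, for long $x_1$, is good. We claim that it is equivalent to
\begin{multline}\label{Swap}
\exists y\,\Big[\big(\partial_is(y)=\partial_is(x_1)\big)\land\big(\tau_i(y)=m_i\big)\\
\land\big(T(\partial_is(y),s(x_2),\dots,s(x_r))=\tau_i(y)\big)\Big],
\end{multline}
where a conjunct containing $\partial_is(x)$ is taken to be false unless $x$ is long. Clearly, \eqref{Swap} implies \eqref{Part}, and Lemma \ref{Tag} supplies $y$ for the converse. The three conjuncts of \eqref{Swap} have arities $2$, $2$ and $r$. This settles $k=r$.

For general $k$, again because equalities and edges involve at most $r$ positions, $T(s_1,\dots,s_k)$ is a fixed function of the values $T(s_{j_1},\dots,s_{j_r})$ for $j_1,\dots,j_r\in\{1,\dots,k\}$. Quantifying over these $k^r$ values gives a good definition.
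\end{proof}

We can now prove the main result.

\begin{theorem}[{\bf Arities of irreducible relations}]\label{Main}
Let $r\in\{2,3,\dots,\infty\}$. The model $M_r$ satisfies \textup{ZF} and the negation of \textup{AC}. For $n\geq3$, it has an irreducible $n$-ary relation on some infinite domain if and only if $n\leq r$. For finite $r$, every relation on every infinite domain in $M_r$ is a composition of relations of arity at most $r$. In particular, \textup{RRT} holds in the basic Cohen model.
\end{theorem}
\begin{proof}
In view of Theorem \ref{Irr}, we only need to show that the relation $R$ fixed above is good. Say that $(x_1,\dots,x_n)\in\D^n$ \emph{matches} $d=(\a_1,\dots,\a_n,w_1,\dots,w_n,m)\in K^{2n+1}$ if $T(s(x_1),\dots,s(x_n))=m$ and, for each $j$, we have $o(x_j)=\a_j$ and $w_j=s(x_j)\res\ell$ for some $\ell$. Matching is the conjunction of $2n$ binary relations with the relation of Lemma \ref{Type}, so it is good.

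Let $W$ be the set of those $d$ for which all matching tuples are in $R$. It is good as a relation on $K$. Every $x\in R$ matches a member of $W$. To see this, apply Lemma \ref{Cont}(c) to the statement $x\in R$, viewed as a statement about the tuple $es(x_1)\dots s(x_n)$ with ordinal parameters. With the resulting $\ell$, take $\a_j=o(x_j)$, $w_j=s(x_j)\res\ell$ and $m=T(s(x_1),\dots,s(x_n))$. Therefore,
$$
R(x)=\exists d\,\big[W(d)\land(x\text{ matches }d)\big]
$$
is good. As it has no $K$-arguments, $R\in\C_r(\D)$.
\end{proof}

\begin{corollary}\label{Between}
If \textup{ZF} is consistent then \textup{RRT} does not imply that every infinite set has a countably infinite subset, and does not follow from linear orderability of all sets. It lies strictly between \textup{AC} and choice for well-orderable families of two-element sets.
\end{corollary}
\begin{proof}
Use $M_2$, $M_3$ and Theorem \ref{Socks}, noting that a linear order on the union of a family of pairs chooses from each of them.
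\end{proof}

Peirce's own thesis was that all relations reduce to arity at most three under a restricted composition, called bonding. For arities $n\geq4$, reducibility by bonds is equivalent to reducibility by ppfs, through an explicit rewriting of formulas that uses no choice \cite[Theorem 5]{Kosh26}. So on infinite domains this form of the thesis holds in $M_2$ and $M_3$, while for $r\geq4$ the model $M_r$ has bond irreducible relations of all finite arities from $4$ to $r$.

\section{Two quantifiers}\label{Sol}

In this section we show that adding a single quantifier to \eqref{Hyp} makes it compatible with measurability of all sets of reals. Let $\kappa$ be inaccessible in $L$, and let $G$ now be generic for the L\'evy collapse $\mathrm{Col}(\omega,<\kappa)$. By {\bf Solovay's model} we mean the inner model $N:=L(\R)$ of $L[G]$. It satisfies ZF and dependent choice (DC), and all its sets of reals are Lebesgue measurable \cite{Sol}. There is a surjection $\Psi:\mathrm{Ord}\times\R\to N$ definable in $N$.

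We recall the standard properties of the collapse \cite{Sol}, \cite[ch.\,26]{JechST}. Let $a$ be a real. Every real lies in a generic extension $L[a][g]$ by some $Q=\mathrm{Col}(\omega,\lambda)$ with $\lambda<\kappa$, and the subsets of $Q$ and of $Q\times Q$ in $L[a]$ are countable in number. By factorization and homogeneity, a statement in $N$ about a generic $g$ for $Q$ or $Q\times Q$, with parameters from $L[a]$, is equivalent to a statement in $L[a][g]$, uniformly in $g$. So, if true, it is forced by a condition in $g$. The following dichotomy is known, and we include the usual proof.

\begin{lemma}\label{Dich}
In $N$, every set is well-orderable or contains an injective image of $\R$.
\end{lemma}
\begin{proof}
Let $\D=\Psi(\delta,a)$. If all its elements are ordinal definable from $a$ in $N$ then it is well-orderable. Otherwise, take an element that is not, and write it as $x_g:=\Psi(\a,\sigma^g)$, where $\sigma\in L[a]$ is a $Q$-name for a real and $g$ is generic over $L[a]$. There is $p\in g$ such that, for all generic $h\ni p$, the set $x_h$ is in $\D$ and is not ordinal definable from $a$.

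Suppose $x_h=x_{h'}$ for mutually generic $h,h'\ni p$. Then some $(q,q')\in h\times h'$ forces this equality. Given two generics containing $q$, there is one containing $q'$ that is mutually generic with each of them. So all generics containing $q$ give the same element $x_h$. This defines $x_h$ from $a$ and parameters in $L[a]$, contrary to the choice of $p$. Thus, mutually generic filters containing $p$ give distinct elements of $\D$. Meeting the countably many dense subsets of $Q\times Q$ from $L[a]$ along a binary tree, we get a family of pairwise mutually generic filters containing $p$, indexed by $2^\omega$.
\end{proof}

Every element of a domain is now named by an ordinal and a real. We let one bound variable carry all the ordinals, and the other all the reals.

\begin{theorem}[{\bf Two quantifiers}]\label{Two}
In Solovay's model, every relation $R$ on an infinite domain $\D$ decomposes into binary relations as
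\begin{equation}\label{Hyp2}
R(x_1,\dots,x_n)=\exists s\,\exists t\,\Big[B(s,t)\land\bigwedge_{i=1}^n\big(P_i(s,x_i)\land Q_i(t,x_i)\big)\Big].
\end{equation}
On some infinite domains of this model one quantifier does not suffice.
\end{theorem}
\begin{proof}
If $\D$ is well-orderable use \eqref{Hyp}, with universal $B$ and $P_i$. Otherwise, by Lemma \ref{Dich}, there is a surjection $v:\D\to\R^n$. Let $o(x)$ be the least $\a$ such that $x=\Psi(\a,y)$ for some real $y$, and let $K$ be the range of $o$ on $\D$. There is also a surjection $u:\D\to K^n$, obtained from $o$ if $K$ is infinite, and from $v$ if it is finite. Put
\begin{gather*}
P_i(s,x):=\big[o(x)=u_i(s)\big],\qquad Q_i(t,x):=\big[x=\Psi(o(x),v_i(t))\big],\\
B(s,t):=\big[\big(\Psi(u_1(s),v_1(t)),\dots,\Psi(u_n(s),v_n(t))\big)\in R\big].
\end{gather*}
Together, $P_i(s,x_i)$ and $Q_i(t,x_i)$ give $x_i=\Psi(u_i(s),v_i(t))$, so the right side of \eqref{Hyp2} implies the left. The converse holds because $u$ and $v$ are onto. The last claim follows from Theorem \ref{One}.
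\end{proof}

The same proof works in $L(\R)$ under the axiom of determinacy, where the dichotomy of Lemma \ref{Dich} also holds \cite{CK}.

\section{Functions do not follow}\label{Fun}

A ppf may guess its intermediate values, while a term has to compute them. In this section we show that, without choice, the difference is decisive. On finite domains, the length of reductions cannot be bounded in terms of arity alone, by the counting argument of Shannon \cite{Shan}, see \cite{Kosh24} for relations. A Dedekind finite set lets us assemble these finite obstructions into a single function.

\begin{theorem}\label{Ded}
If there is an infinite Dedekind finite set then there is an infinite domain that carries irreducible $n$-input functions for all $n\geq2$.
\end{theorem}
\begin{proof}
Let $X$ be such a set. Put $N_k:=2^{k^3}$ and $L_k:=2^{k^3+k^2}$, and identify each natural number with the set of its predecessors. Let $\D$ consist of the pairs $(w,j)$, where $w$ is a finite sequence from $X$ without repetitions and $j<N_{|w|}$. Let $F_w$ consist of those $(v,j)\in\D$ for which all entries of $v$ occur in $w$. If $|w|=k$ then $|F_w|\leq(k+1)^kN_k\leq L_k$, and $w$ induces a linear order on $F_w$.

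Fix $n\geq2$. Terms in $n$ variables with at most $k$ occurrences of $(n-1)$-input functions on $L_k$ define at most $(n+k)^{nk}L_k^{\,kL_k^{n-1}}$ functions. The binary logarithm of this number is
$$
nk\log_2(n+k)+k(k^3+k^2)\,2^{(n-1)(k^3+k^2)},
$$
which is less than $2^{nk^3}=N_k^n$ for all $k$ from some $k_0$ on. So for $k\geq k_0$ there is a function $N_k^n\to N_k$ that is not the restriction of any of them. Let $g_k$ be the lexicographically least one. Define
$$
f\big((w,j_1),\dots,(w,j_n)\big):=\big(w,g_{|w|}(j_1,\dots,j_n)\big)\qquad\text{for }|w|\geq k_0,
$$
and let $f$ return its first input in all other cases.

Suppose $f$ is given by a term with $m$ occurrences of functions $h_1,\dots,h_m$, which we may take to have exactly $n-1$ inputs. For a sequence $w$, go through the values of $h_1,\dots,h_m$ on $F_w^{n-1}$ in the induced lexicographic order, and append to $w$ every new element of $X$ in their first components as it appears. This defines an extension $w^+$ without any choices. Start with a sequence of length $\max(m,k_0)$ and iterate. Since $X$ is Dedekind finite, we reach a sequence with $w^+=w$. Then $F_w$ is closed under all $h_i$. With $k:=|w|$, inject $F_w$ into $L_k$ so that $(w,j)\mapsto j$, transfer the $h_i$ to the image, and extend them arbitrarily to $L_k$. The term now defines an extension of $g_k$ with $m\leq k$ occurrences of functions, a contradiction.
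\end{proof}

This applies to every $M_r$, but not to Solovay's model, which satisfies DC. There we use measure instead of counting, through the following property of that model \cite[Theorems 1 and 2]{Sol}.

\medskip
\noindent(U)\ \ For every family $(Y_x)_{x\in\R}$ of non-empty sets of reals there is a Borel function $\theta$ with $\theta(x)\in Y_x$ for almost all $x$.
\medskip

Let $\Gamma:=SL_3(\Z)$ act by shifts on the compact abelian group $X:=(\R/\Z)^\Gamma$ with Haar measure $\mu$. The points with trivial stabilizer form an invariant conull Borel set $X_0$. Our domain is the set of orbits $\D:=X_0/\Gamma$, and $[x]$ denotes the orbit of $x$.

We need a special case of Popa's cocycle superrigidity theorem \cite[Theorem 0.1]{Popa}. Let an infinite countable group $\Lambda$ with property (T) act on a countable set $I$ with all orbits infinite. Then every measurable cocycle $c$ of the shift action on $(\R/\Z)^I$, with values in a countable group, has the form $c(\gamma,x)=b(\gamma x)^{-1}\phi(\gamma)b(x)$ almost everywhere, with $b$ Borel and $\phi$ a homomorphism. This applies to the coordinatewise action of $\Gamma^k$ on $X^k$. For a Borel cocycle it can be used in ZF+DC. Indeed, we can apply it in the ZFC model $L[z]$, where the real $z$ codes $c$, since the cocycle identity and the conclusion only assert that certain Borel sets are null, which is absolute. Using the theorem to control maps between orbit spaces is a known method \cite{Thom}, and related rigidity results for product actions are in \cite{HK}.

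\begin{lemma}\label{Unary}
Assume \textup{DC} and \textup{(U)}. For every $h:\D^k\to\D$ there are $i\leq k$ and $u:\D\to\D$ such that $h([x_1],\dots,[x_k])=u([x_i])$ for $\mu^k$-almost all $x$.
\end{lemma}
\begin{proof}
By (U) and the isomorphism theorem for measures, there is a Borel map $\theta:X^k\to X_0$ with $[\theta(x)]=h([x_1],\dots,[x_k])$ on a conull Borel subset of $X_0^k$, which we may take to be $\Gamma^k$-invariant. The action on $X_0$ is free, so on this subset $\theta(\gamma x)=c(\gamma,x)\theta(x)$ defines a Borel cocycle with values in $\Gamma$. Applying Popa's theorem and replacing $\theta(x)$ by $b(x)\theta(x)$, we get $\theta(\gamma x)=\phi(\gamma)\theta(x)$ almost everywhere, for a homomorphism $\phi:\Gamma^k\to\Gamma$.

At most one factor of $\Gamma^k$ has infinite image under $\phi$. Indeed, $\Gamma$ has trivial center and its non-trivial normal subgroups have finite index \cite[ch.\,IV]{Marg}. Two infinite images would therefore be commuting copies of $\Gamma$ with trivial intersection. Then $\Gamma$ would contain $\Gamma\times\Gamma$, and hence $\Z^4$, although its virtual cohomological dimension is $3$ \cite{BS}.

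So, for some $i$, the kernel of $\phi$ contains an infinite subgroup of every factor but the $i$-th. The shift action is mixing, so each of these subgroups acts ergodically on $X$. By Fubini's theorem, $\theta(x)=\theta_0(x_i)$ almost everywhere for a Borel map $\theta_0:X\to X_0$. On an invariant conull set, $\theta_0$ is equivariant with respect to the restriction of $\phi$ to the $i$-th factor. There it induces a map of orbits, which we extend by a constant to get $u$.
\end{proof}

\begin{theorem}\label{Orb}
Assume \textup{DC} and \textup{(U)}, as in Solovay's model. Then $\D=X_0/\Gamma$ carries irreducible $n$-input functions for all $n\geq2$.
\end{theorem}
\begin{proof}
Fix distinct $d_0,d_1\in\D$. Let $f:\D^n\to\D$ take the value $d_1$ if its inputs have representatives with sum $0$ in $X$, and $d_0$ otherwise. Let $\mu_0$ be the Haar measure of the subgroup $x_1+\dots+x_n=0$ of $X^n$. Then $f([x_1],\dots,[x_n])$ equals $d_1$ almost everywhere for $\mu_0$. It equals $d_0$ almost everywhere for $\mu^n$, since each of the countably many equations $\gamma_1x_1+\dots+\gamma_nx_n=0$ defines a null set. However, $\mu_0$ and $\mu^n$ have the same projection to any $n-1$ coordinates.

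We claim that every term in functions with fewer than $n$ inputs equals some $u([x_i])$ almost everywhere for $\mu^n+\mu_0$. This is clear for variables. If it holds for the immediate subterms then the term agrees almost everywhere with a function on $\D$ of at most $n-1$ of the variables. Apply Lemma \ref{Unary} to that function. The exceptional set depends on at most $n-1$ coordinates, so it is null for both measures, and the claim follows by induction.

If $f$ were given by such a term, $u([x])$ would equal both $d_0$ and $d_1$ for $\mu$-almost all $x$.
\end{proof}

Combining Theorem \ref{Main} with Theorem \ref{Ded}, and Theorem \ref{Two} with Theorem \ref{Orb}, we separate the two theses.

\begin{corollary}
If \textup{ZF} is consistent then so is \textup{ZF+RRT} together with the existence of an infinite domain carrying irreducible $n$-input functions for all $n\geq2$. In particular, \textup{RRT} does not imply \textup{FRT}. If \textup{ZFC} is consistent with an inaccessible cardinal then the same is true with \textup{DC} added.
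\end{corollary}

\section{Conclusions and open problems}

Hypostatic abstraction on all infinite domains is exactly as strong as the axiom of choice, but the reducibility it was designed to prove is much weaker. It holds in the Cohen and Solovay models, where functional reducibility fails in every arity. It is also not a theorem of ZF, which leaves the arity needed to compose all relations free to be any number from two up, or to be unbounded.

Our results say less about the strength of FRT. It rules out infinite Dedekind finite sets and fails in Solovay's model, but we have not determined whether it implies AC. It implies reducibility of relations to ternary ones, and $M_3$ shows that this alone does not give reducibility to binary ones. Does FRT imply RRT in ZF?

Bounding the number of quantifiers by $q$, independently of the arity, gives a sequence of principles between AC and RRT. We separated $q=1$ from $q=2$, and do not know whether the higher levels are distinct. It would also be of interest to obtain Theorem \ref{Main} for finite $r\geq3$ together with DC. Our proof depends on least finite supports, so this seems to require another way of storing information in the elements of a domain. Finally, does RRT imply choice for well-orderable families of $k$-element sets when $k\geq3$?

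\begin{thebibliography}{99}

\bibitem{BKKR} V. Bodnarchuk, L. Kaluzhnin, V. Kotov, B. Romov, Galois theory for Post algebras I, II, Cybernetics 5 (1969), 243--252, 531--539.

\bibitem{BS} A. Borel, J.-P. Serre, Corners and arithmetic groups, Comment. Math. Helv. 48 (1973), 436--491.

\bibitem{CK} A. Caicedo, R. Ketchersid, A trichotomy theorem in natural models of $\mathrm{AD}^+$, in: Set theory and its applications, Contemp. Math. 533, AMS, 2011, 227--258.

\bibitem{HL} J. Halpern, A. L\'evy, The Boolean prime ideal theorem does not imply the axiom of choice, in: Axiomatic set theory, Proc. Sympos. Pure Math. 13, Part I, AMS, 1971, 83--134.

\bibitem{HP} J.D. Hamkins, J. Palumbo, The rigid relation principle, a new weak choice principle, Math. Log. Q. 58 (2012), 394--398, arXiv:1106.4635.

\bibitem{Herz} H. Herzberger, Peirce's remarkable theorem, in: Pragmatism and purpose, University of Toronto Press, 1981, 41--58.

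\bibitem{HK} G. Hjorth, A. Kechris, Rigidity theorems for actions of product groups and countable Borel equivalence relations, Mem. Amer. Math. Soc. 177 (2005), no.\,833.

\bibitem{Jech} T. Jech, The axiom of choice, North-Holland, 1973.

\bibitem{JechST} T. Jech, Set theory, 3rd ed., Springer, 2003.

\bibitem{Kosh24} S. Koshkin, Logical reduction of relations: from relational databases to Peirce's reduction thesis, arXiv:2406.14094.

\bibitem{Kosh26} S. Koshkin, Functional completeness and primitive positive decomposition of relations on finite domains, arXiv:2606.19492.

\bibitem{LSSTZ} A. Li, I. Shan, M. Snodgrass, R. Thornton, R. Zhou, Compactness principles for CSPs and the axiom of choice, arXiv:2609.33873.

\bibitem{Low} L. L\"owenheim, \"Uber M\"oglichkeiten im Relativkalk\"ul, Math. Ann. 76 (1915), 447--470.

\bibitem{Marg} G. Margulis, Discrete subgroups of semisimple Lie groups, Springer, 1991.

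\bibitem{Popa} S. Popa, Cocycle and orbit equivalence superrigidity for malleable actions of $w$-rigid groups, Invent. Math. 170 (2007), 243--295, arXiv:math/0512646.

\bibitem{Shan} C. Shannon, The synthesis of two-terminal switching circuits, Bell System Tech. J. 28 (1949), 59--98.

\bibitem{Sier} W. Sierpi\'nski, Sur les fonctions de plusieurs variables, Fund. Math. 33 (1945), 169--173.

\bibitem{Sol} R. Solovay, A model of set-theory in which every set of reals is Lebesgue measurable, Ann. of Math. 92 (1970), 1--56.

\bibitem{Thom} S. Thomas, Popa superrigidity and countable Borel equivalence relations, Ann. Pure Appl. Logic 158 (2009), 175--189.

\end{thebibliography}

\end{document}
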